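# Sharp limits of all-time feasible GNE seeking with passive agents: moving constraints, noise and delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study passive agents that seek a generalized Nash equilibrium (GNE) while satisfying smooth convex coupled constraints at every instant. We determine how much uncertainty a log-barrier feedback tolerates, and what all-time feasibility costs any controller. With barrier weight $\rho$, moving constraints stay strictly satisfied if the feasible set recedes with Hölder-$1/2$ constant below $\sqrt{8\rho\kappa}$, where $\kappa$ is the smallest high-frequency gain of the agents. For every network this constant is sharp over all constraint sets. A second sharp threshold holds for fixed constraints under actuator noise of intensity $\sigma$.

We then minimize the equilibrium gap plus $\eta$ times the control power over all almost surely feasible controllers. We assume a strongly monotone game and agents with linear outputs whose states stay bounded when their outputs do. As $\eta\to0$ the optimum is $(\Lambda+o(1))(\eta\sigma^4)^{1/3}$, where $\Lambda$ is a ground-state energy on the tangent cone at the equilibrium. Any fixed positive communication delay replaces $\Lambda$ by the infimum of the same energy over product functions, a value that needs no communication at all. For $N$ identical agents sharing one binding capacity constraint, the delay multiplies the optimal cost by $N^{2/3}$.

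## I. Introduction

Power control, demand response and the coordination of robots are often modelled as games with shared constraints. When the players are physical systems, convergence to a GNE is not enough, since the constraints must also hold along the way. Romano and Pavel [1] achieved this for nonlinear passive agents by adding a log-barrier to each cost, which yields an $\varepsilon$-GNE. Exact convergence has since been obtained by refining that method (see the account in [2]) and by control barrier functions [2], [3]. Violation-free algorithms are also available for distributed optimization [4]. The guarantees of [1], [2] concern fixed constraints and noiseless agents, and [1] leaves time-varying constraints open. Time-varying games are treated in [5] by a primal-dual method, which is not designed to stay feasible.

In this paper, we ask how much motion and noise all-time feasibility can withstand, and how much accuracy and control effort it consumes.

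Some special cases are known from other fields. One integrator facing one moving wall under a log-barrier obeys the real Loewner equation, for which Lind [6] found the sharp Hölder-$1/2$ constant. Scalar equations with singular drift are studied away from the critical exponent in [7]. Lépingle [8] treats standard Brownian motion repelled from the faces of a polyhedron. Centralized ergodic control with a state constraint and quadratic cost reduces to a Dirichlet eigenvalue [9], [10], and control without any communication has been linked to optimization over product measures [11]. With delayed sharing of information, structural results on optimal controllers exist [12], but we know of no formula for the optimal cost under a hard coupled constraint.

*Contributions.*

1. For the agents of [1] and smooth convex moving constraints with a Slater point, we find the sharp roughness threshold of the log-barrier (Theorem 1). It does not depend on the game or on the number and shape of the constraints. Below it, for strongly monotone games with uniformly regular data and bounded internal states, the input is bounded and the moving equilibrium is tracked to any prescribed accuracy (Theorem 2).
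2. For fixed constraints and smooth agents, we find the sharp threshold under actuator noise (Theorem 3).
3. For strongly monotone games and agents with linear outputs and bounded internal states, we find the leading term of the optimal cost of almost sure feasibility as control becomes cheap, with and without delay (Theorem 4). The undelayed formula extends the classical eigenvalue picture. The delayed formula shows that late information, however slightly late, is worthless to leading order.
4. In the same setting, when a constraint binds, barrier feedback attains the optimal order without knowing the equilibrium or the agents' internal states (Theorem 5).

Section II collects background and Section III states the problem. Sections IV and V treat moving constraints and noise. Section VI treats arbitrary controllers, and Section VII gives examples.

*Notations:* $|\cdot|$ is the Euclidean norm, and $\operatorname{exc}(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y)$. The letter $c$ denotes positive constants that may change from line to line. For a process $Z$, $\langle Z\rangle=\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^TZ\,dt$.

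## II. Background

### A. Diffusions

Consider a diffusion on an open set, with generator $\mathcal L$ and lifetime $\zeta$. Suppose $Q\in C^2$ is bounded below and $\mathcal LQ\le c-Z$ with $Z\ge0$. Itô's formula and localization give

$$\mathbb E\int_0^{T\wedge\zeta}Z\,dt\le Q(x(0))-\inf Q+cT. \tag{1}$$

If $Q$ also has compact sublevel sets, then $\zeta=\infty$ almost surely (a.s.). A continuous local martingale on a stochastic interval is a time-changed Brownian motion, so a.s. it does not tend to $-\infty$ [13, Ch. V].

### B. Entropy and Fisher Information

For a smooth positive density $P$ on $\mathbb R^m$ with finite second moment $m_2$, let $H=-\int P\log P$ and $I=\int|\nabla P|^2/P$. Stam's inequality and the maximum-entropy property of the Gaussian [14] give

$$\tfrac m2\log(2\pi em/I)\le H\le\tfrac m2\log(2\pi e\,m_2/m). \tag{2}$$

### C. Principal Eigenvalues

Let $U\subset\mathbb R^m$ be bounded, open and convex, and let $\lambda\in\mathbb R^m$. Define

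$$\mathcal E(\psi)=\int|\nabla\psi|^2+(\lambda^\top z)\psi^2\,dz. \tag{3}$$

Its minimum over $\psi\in H^1(\mathbb R^m)$ with $\int\psi^2=1$ and $\psi=0$ a.e. outside $U$ is the principal Dirichlet eigenvalue $\Lambda_U$ of $-\Delta+\lambda^\top z$. The eigenfunction is unique up to scale, smooth and positive in $U$, and tends to zero at $\partial U$ [15, Ch. 8].

On the half-line, the lowest Dirichlet eigenvalue of $-d^2/ds^2+ls$, $l>0$, is $\alpha_0l^{2/3}$. Here $-\alpha_0\approx-2.338$ is the first zero of the Airy function.

## III. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has action $y_i\in\mathbb R^{m_i}$ and a cost $\mathcal J_i(t,y)$ that is convex in $y_i$, where $y=\operatorname{col}(y_i)\in\mathbb R^m$. The agents share the feasible set $\Omega(t)=\{y:g_\ell(t,y)\le0,\ \ell=1,\dots,p\}$. The pseudo-gradient is $F=\operatorname{col}(\nabla_i\mathcal J_i)$. A variational GNE (vGNE) at time $t$ is a point $y^*\in\Omega(t)$ with $F(t,y^*)^\top(y-y^*)\ge0$ for all $y\in\Omega(t)$.

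**Assumption 1.** Each $g_\ell(t,\cdot)$ is convex. The maps $g$, $\nabla_yg$ and $F$ are continuous, and locally Lipschitz in $y$, locally uniformly in $t$. All sets $\Omega(t)$ lie in one ball $\mathcal B$, and each has a Slater point, at which $g<0$.

If $F(t,\cdot)$ is also strongly monotone, the vGNE $y^*(t)$ exists and is unique.

Agent $i$ has dynamics $\dot x_i=f_i(x_i)+G_iu_i$ and action $y_i=G_i^\top\nabla V_i(x_i)$. With $V=\sum_iV_i$, the stacked system is

$$\dot x=f(x)+Gu,\qquad y=h(x):=G^\top\nabla V(x). \tag{4}$$

**Assumption 2.** The maps $f$ and $\nabla V$ are Lipschitz, $V$ is strongly convex, $G$ has full column rank, and $-f\circ(\nabla V)^{-1}$ is monotone. For each $z\in\mathbb R^m$ there is a state $x^z$ with $f(x^z)=0$ and $h(x^z)=z$.

This is [1, Assumption 3] without observability. The storage function $V^z(x)=V(x)-V(x^z)-\nabla V(x^z)^\top(x-x^z)$ satisfies the passivity inequality

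$$\nabla V^z(x)^\top(f(x)+Gu)\le(y-z)^\top u. \tag{5}$$

Let $\kappa$ and $\bar\kappa$ be the infimum and supremum of

$$\xi^\top\big(h(x+G\xi)-h(x)\big)/|\xi|^2$$

over all $x$ and all $\xi\ne0$. Then $0<\kappa\le\bar\kappa<\infty$. If $V\in C^2$, they are the infimum and supremum of the eigenvalues of the high-frequency gain $K(x)=G^\top\nabla^2V(x)G$.

The performance results need one more property.

**Assumption 3.** For each $R$ there is $R'$ such that the following holds. If $x(t)=x(0)+\int_0^tf(x)\,ds+G\xi(t)$ with $\xi$ continuous, $|x(0)|\le R$, and $|h(x(t))|\le R$ on $[0,T)$, then $|x(t)|\le R'$ on $[0,T)$.

Appendix A shows that this follows from [1, Assumption 5].

Write $s_\ell=-g_\ell$ for the slacks and $a_\ell=\nabla_ys_\ell$. A state is *strictly feasible* if all slacks are positive. With $\phi=-\sum_\ell\log s_\ell$, the barrier feedback is

$$u=-kF(t,y)+\rho\,b(t,y),\qquad b:=-\nabla_y\phi=\sum_\ell\frac{a_\ell}{s_\ell}, \tag{6}$$

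where $k,\rho>0$. Agent $i$ applies the $i$th block. For $k=1$ and fixed data this is the feedback of [1]. Concavity of the slacks gives, for strictly feasible $y$ and any $z$,

$$(y-z)^\top b(t,y)\le p-\sum_\ell\frac{s_\ell(t,z)}{s_\ell(t,y)}. \tag{7}$$

## IV. Moving Constraints

The feedback (6) uses neither a forecast nor the velocity of the constraints. We measure their motion as follows.

**Definition 1.** The *roughness* of the constraints at time $T>0$ is

$$\mathcal R(T)=\limsup_{t\uparrow T}\frac{\operatorname{exc}(\Omega(t),\Omega(T))}{\sqrt{T-t}}.$$

We first show that a solution can only end by converging to the boundary with finite total impulse.

**Lemma 1.** Under Assumptions 1 and 2, suppose a maximal strictly feasible solution of (4), (6) ends at $T<\infty$. Then $\int_0^T\sum_\ell s_\ell^{-1}dt<\infty$, the state converges to some $x_T$, and some slack vanishes at $(T,h(x_T))$.

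*Proof.* Let $z$ be a Slater point at time $T$. For $t$ near $T$, all $s_\ell(t,z)\ge\delta>0$. By (5) and (7), $\dot V^z\le c-\rho\delta\sum_\ell s_\ell^{-1}$. Hence $x$ is bounded and the integral is finite, so $\dot x$ is integrable. If all slacks were positive in the limit, the solution could be continued. ∎

**Theorem 1.** Let the agents satisfy Assumption 2, let $F$ be as in Assumption 1, and let $k,\rho>0$.

(a) If the constraints satisfy Assumption 1 and $\mathcal R(T)<\sqrt{8\rho\kappa}$ for all $T>0$, then every solution of (4), (6) that starts strictly feasible remains so for all $t\ge0$.

(b) For every $C>\sqrt{8\rho\kappa}$, there is a box with one moving face, with $\mathcal R\le C$ at all times, such that some strictly feasible solution reaches the boundary in finite time.

*Proof.* (a) Suppose a solution ends at $T<\infty$. Put $y_T=h(x_T)$ and $\theta=T-t$. Let $A$ be the set of constraints active at $(T,y_T)$, and let $\bar a_\ell=a_\ell(T,y_T)$. Let $d=z-y_T$ for a Slater point $z$ at time $T$. By concavity, $\gamma_\ell:=\bar a_\ell^\top d>0$ for $\ell\in A$. Along the solution define

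$$q=\sum_{\ell\in A}\frac{\gamma_\ell}{s_\ell},\qquad M(t)=\rho\int_t^Tq,\qquad n(t)=\rho\int_t^T\sum_{\ell\in A}\frac{\bar a_\ell}{s_\ell}.$$

The integrals are finite by Lemma 1. We have $d^\top n=M$ and $|n|\le cM$, so $|n|$ and $M$ are comparable. Since $q\to\infty$, also $\theta=o(|n|)$.

We use three facts. First, $n$ is a nonnegative combination of active normals, so

$$n^\top(w-y_T)\ge0\quad\text{for all }w\in\Omega(T). \tag{8}$$

Second, $a_\ell\to\bar a_\ell$ along the solution, and the other terms of the dynamics are bounded. Thus $x_T-x(t)=Gn+o(|n|)$. Since $h$ is Lipschitz, the definition of $\kappa$ gives

$$n^\top(y_T-y(t))\ge(\kappa-o(1))|n|^2. \tag{9}$$

Third, fix $\alpha\in(0,1)$ and put $w(t)=y(t)-(1-\alpha)d/q(t)$. For $\ell\in A$ and $t$ near $T$, the mean value theorem gives

$$s_\ell(t,w)=s_\ell(t,y)-\frac{(1-\alpha)(\gamma_\ell+o(1))}{q}\ge s_\ell(t,y)-\frac{\gamma_\ell}{q}\ge0.$$

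The other slacks are positive by continuity. Hence $w(t)\in\Omega(t)$.

Combining these facts, for $t$ near $T$,

$$\operatorname{exc}(\Omega(t),\Omega(T))\ge\frac{n^\top(y_T-w(t))}{|n|}\ge(1-\alpha)\Big(\kappa|n|+\frac{M}{q|n|}\Big).$$

Choose $C_1$ with $\mathcal R(T)<C_1<\sqrt{8\rho\kappa}$, and then $\alpha$ small. For small $\theta$ we obtain

$$\kappa|n|+\frac{M}{q|n|}\le C_1\sqrt\theta. \tag{10}$$

The second term alone gives $1/q\le c\sqrt\theta$. Integrating, $M\ge c\sqrt\theta$.

On the other hand, the arithmetic-geometric mean inequality applied to (10) gives $4\kappa M/q\le C_1^2\theta$. Therefore

$$\frac{dM}{d\theta}=\rho q\ge\gamma\frac M\theta,\qquad\gamma:=\frac{4\rho\kappa}{C_1^2}>\frac12.$$

So $M\theta^{-\gamma}$ is nondecreasing in $\theta$, and $M=O(\theta^\gamma)=o(\sqrt\theta)$. This is a contradiction.

(b) By the definition of $\kappa$, for some $x$ and unit vector $\nu$, the Lipschitz function $r\mapsto\nu^\top h(x+rG\nu)$ has a secant slope below $C^2/(8\rho)$. Hence at some point it has a derivative $\kappa_0\in[\kappa,C^2/(8\rho))$. Call the corresponding state $\bar x$, and put $\bar y=h(\bar x)$.

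Take the cube of side 2 centred at $\bar y$ with $\nu$ as an axis. Replace its face $\nu^\top(y-\bar y)\ge-1$ by $\nu^\top(y-\bar y)\ge\beta(t)$, with $\beta$ to be chosen. Let $b_0$ be the part of $b$ due to the fixed faces. Solve

$$\dot x=f(x)+G\Big(-kF+\rho b_0+\frac{\rho\nu}{\sqrt{2\rho\kappa_0\theta}}\Big),\qquad x(T)=\bar x,$$

backwards in time. The singular term is integrable, so for small $T$ the solution exists on $[0,T]$ and stays near $\bar x$. Define

$$\beta(t)=\nu^\top(y(t)-\bar y)-\sqrt{2\rho\kappa_0\theta}$$

on $[0,T]$, and $\beta=0$ afterwards. Then $x$ solves (4), (6), and the slack of the moving face is $\sqrt{2\rho\kappa_0\theta}\to0$.

Since $x(t)=\bar x-G\nu\sqrt{2\rho\theta/\kappa_0}+O(\theta)$, we have $-\beta(t)=(\sqrt{8\rho\kappa_0}+o(1))\sqrt\theta$. Thus $\mathcal R(T)=\sqrt{8\rho\kappa_0}<C$. At all other times $\beta$ is locally Lipschitz, so $\mathcal R=0$. ∎

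**Remark 1.** For one integrator and $\rho=2$ the threshold is Lind's constant 4 [6], and the square-root motion in (b) is the usual extremal one for the Loewner equation. What is new is that corners, curvature, independently moving faces and nonlinear internal dynamics never lower the threshold.

**Remark 2.** Part (a) uses only the boundedness of the term $-kF$ on bounded time intervals. It therefore also covers the partial-information feedback of [1, Sec. V], whose estimates obey a linear equation driven by the bounded actions.

For rough constraints, then, $\rho$ cannot in general be taken small. Accuracy has to come from $k$.

**Assumption 4.** On bounded sets of $y$, uniformly over $t\ge0$, the maps $g$, $\nabla_yg$ and $F$ are bounded, uniformly continuous, and Lipschitz in $y$. Each $\Omega(t)$ has a point whose slacks are at least a fixed $\delta>0$. Each $F(t,\cdot)$ is $\mu$-strongly monotone. For $y\in\mathcal B$,

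$$|g(t,y)-g(t',y)|+|F(t,y)-F(t',y)|\le\omega(|t-t'|),$$

where $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

**Theorem 2.** Let Assumptions 1–4 hold, and let $\operatorname{exc}(\Omega(t),\Omega(t'))\le C\sqrt{t'-t}$ for $0<t'-t\le1$, with $C<\sqrt{8\rho\kappa}$. Fix a strictly feasible $x(0)$. There are $k_0$ and $c$ such that, for each $k\ge k_0$, the slacks are bounded away from zero on $[0,\infty)$, the input is bounded, and

$$|y(t)-y^*(t)|^2\le c\big(e^{-2\mu\kappa kt}+1/k+\omega(1/k)\big).$$

*Proof.* See Appendix B. ∎

## V. Noisy Agents

We now fix the game and perturb the actuators:

$$dx=(f(x)+Gu)\,dt+\sigma G\,dW. \tag{11}$$

Here $\sigma>0$, and $W=\operatorname{col}(W_i)$ is a standard Brownian motion in $\mathbb R^m$.

**Assumption 5.** The maps $g$ and $F$ do not depend on time, $g\in C^2$, and $V\in C^3$.

By Itô's formula, $dy=(K(x)u+r_0(x))\,dt+\sigma K(x)\,dW$ with $r_0$ continuous. The next lemma reduces a corner to a single constraint.

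**Lemma 2.** Let Assumptions 1, 2 and 5 hold, and let $2\rho\ge\sigma^2\bar\kappa$. Let $h(\bar x)\in\partial\Omega$ have active set $A$. There is a convex combination $S=\sum_{\ell\in A}\beta_\ell s_\ell$ such that the generator of (11), (6) satisfies $\mathcal L\log S\ge-c\sum_\ell s_\ell^{-1}$ at all strictly feasible states near $\bar x$.

*Proof.* By Slater's condition, the convex hull of the active normals does not contain zero. Let $\beta_\ell$ be the weights of the point $\bar\nu$ of this hull that minimizes $\nu^\top K(\bar x)\nu$. Optimality gives $a_\ell^\top K\bar\nu\ge\bar\nu^\top K\bar\nu>0$ at $\bar x$, for $\ell\in A$.

Put $\nu=\nabla_yS$ and $\gamma_\ell=a_\ell^\top K\nu$. Near $\bar x$, the $\gamma_\ell$ with $\ell\in A$ are positive, and the drift of $S$ is $\rho\sum_A\gamma_\ell/s_\ell+O(1)$. Since $S\ge\beta_\ell s_\ell$,

$$S\sum_A\frac{\gamma_\ell}{s_\ell}\ge\sum_A\beta_\ell\gamma_\ell=\nu^\top K\nu.$$

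Consequently,

$$\mathcal L\log S\ge\frac{2\rho\,\nu^\top K\nu-\sigma^2|K\nu|^2}{2S^2}-\frac cS.$$

The first term is nonnegative, and $1/S\le\sum_\ell s_\ell^{-1}$. ∎

**Theorem 3.** Consider (11), (6) under Assumptions 1, 2 and 5.

(a) If $2\rho\ge\sigma^2\bar\kappa$, every solution that starts strictly feasible a.s. remains so for all time.

(b) If $2\rho<\sigma^2\bar\kappa$, there are a cube $\Omega$ and strictly feasible initial states from which the boundary is reached with probability arbitrarily close to one.

*Proof.* (a) We use McKean's martingale argument, as in [8]. For a Slater point $z$, (5) and (7) give $\mathcal LV^z\le c-\rho\delta\sum_\ell s_\ell^{-1}$. By (1), $\int_0^\zeta\sum_\ell s_\ell^{-1}dt<\infty$ a.s. on $\{\zeta<\infty\}$. On this event $\int_0^tu\,ds+\sigma W(t)$ converges as $t\uparrow\zeta$. By Gronwall's inequality $x$ converges too, and the limit has a nonempty active set.

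For each $A$, cover the boundary states with active set $A$ by countably many of the neighbourhoods in Lemma 2, each centred at such a state. If $\zeta<\infty$, the path stays in one of them from some rational time on, and the corresponding $\log S$ tends to $-\infty$. The negative part of its drift is integrable, so its local martingale part tends to $-\infty$. For each neighbourhood and rational time this has probability zero.

(b) Choose $\bar x$ and a unit eigenvector $\nu$ of $K(\bar x)$ with eigenvalue above $2\rho/\sigma^2$. Take a cube with a face centred at $h(\bar x)$ and slack $s=\nu^\top(y-h(\bar x))$. For small $\vartheta>0$ and $x$ near $\bar x$,

$$\mathcal Ls^\vartheta=\vartheta s^{\vartheta-2}\Big(\rho\,\nu^\top K\nu-\tfrac{1-\vartheta}2\sigma^2|K\nu|^2+O(s)\Big)\le-cs^{\vartheta-2},$$

while $\mathcal L|x-\bar x|^2=O(1/s)$. Hence $Q=s^\vartheta+|x-\bar x|^2$ satisfies $\mathcal LQ\le-1$ on $\{s>0,\ |x-\bar x|<\delta\}$ for small $\delta$. The process a.s. leaves this set in finite time. It leaves through the sphere with probability at most $Q(x(0))/\delta^2$, which tends to zero as $x(0)\to\bar x$. ∎

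## VI. Optimal Feasible Control With and Without Delay

We now allow arbitrary controllers for (11). Throughout this section Assumptions 1–3 and 5 hold, together with the following.

**Assumption 6.** $F$ is $\mu$-strongly monotone, the output map $h$ is linear, and $x(0)$ is deterministic and strictly feasible.

The gain $K$ is then constant, block diagonal and positive definite. We measure accuracy by the gap $\Gamma(y)=F(y)^\top(y-y^*)$. On $\Omega$,

$$\mu|y-y^*|^2\le\Gamma(y)-F(y^*)^\top(y-y^*)\le c|y-y^*|^2. \tag{12}$$

Thus $\Gamma$ is nonnegative on $\Omega$ and vanishes only at the vGNE.

**Definition 2.** An input is *admissible with delay* $\tau\ge0$ if:

1. each $u_i$ is progressively measurable for the filtration generated by $W_i$ up to time $t$ and by all other $W_j$ up to time $t-\tau$;
2. $\mathbb E\int_0^T|u|^2dt<\infty$ for all $T$;
3. a.s., $y(t)\in\Omega$ for all $t$.

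The optimal cost $\mathcal C_\tau(\eta)$ is the infimum of $\langle\Gamma(y)+\eta|u|^2\rangle$ over these inputs.

The agents may know the entire game and all the models. They may also exchange unlimited messages, provided these take time $\tau$ to arrive.

Put

$$z=K^{-1}(y-y^*),\qquad\mathcal Z=K^{-1}(\Omega-y^*),\qquad\lambda=KF(y^*),\qquad\varepsilon=(\eta\sigma^4)^{1/3}.$$

Then

$$dz=v\,dt+\sigma\,dW,\qquad v=u+r(x),\qquad r(x)=K^{-1}h(f(x)). \tag{13}$$

The block $r_i$ depends only on $x_i$. By Assumption 3, $|r|$ is bounded by one constant for all admissible inputs.

Let $\mathcal T$ be the tangent cone of $\mathcal Z$ at zero. On it, $\lambda^\top z\ge0$. With $\mathcal E$ as in (3), define

$$\Lambda=\inf\Big\{\mathcal E(\psi):\ \psi\in H^1(\mathbb R^m),\ \int\psi^2=1,\ \operatorname{supp}\psi\subset\mathcal T\text{ compact}\Big\}.$$

Let $\Lambda^\otimes$ be the same infimum over products $\psi(z)=\prod_i\psi_i(z_i)$. In quantum mechanics these would be called the ground-state energy and its Hartree approximation.

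The first lemma bounds every controller from below, and the second supplies a matching feedback.

**Lemma 3.** For $\alpha\in(0,1)$ and $T_0>0$ there is $c$, independent of $\eta$, with the following property. Every $\mathcal Z$-valued process $dz=v\,dt+\sigma\,dW$ on $[0,T_0]$ with $\mathbb E\int_0^{T_0}|v|^2dt<\infty$ satisfies

$$\mathbb E\int_0^{T_0}\big(\lambda^\top z+\eta|v|^2\big)dt\ge(1-\alpha)^2T_0\Lambda\varepsilon-c\eta.$$

If $z_1(t),\dots,z_N(t)$ are independent for each $t$, then $\Lambda$ may be replaced by $\Lambda^\otimes$.

*Proof.* See Appendix C. ∎

**Lemma 4.** Let $U\subset\mathcal T$ be bounded, open and convex, with principal eigenfunction $\psi_U$. Put $\psi(w)=\psi_U(w/\varepsilon)$ and $v=\sigma^2\nabla\log\psi$. A solution of $dw=v(w)\,dt+\sigma\,dW$ that starts in $\varepsilon U$ a.s. stays there, and

$$\langle\lambda^\top w+\eta|v|^2\rangle\le\Lambda_U\varepsilon.$$

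*Proof.* This is the logarithmic transformation of [9], [10]. We have $-\varepsilon^3\Delta\psi+(\lambda^\top w)\psi=\Lambda_U\varepsilon\psi$. Hence

$$\mathcal L(-\log\psi)=-\frac{\sigma^2}2\Big(\frac{|\nabla\psi|^2}{\psi^2}+\frac{\Delta\psi}\psi\Big)=\frac{\sigma^2}{2\varepsilon^3}\big(\Lambda_U\varepsilon-\lambda^\top w-\eta|v|^2\big).$$

The function $-\log\psi$ has compact sublevel sets in $\varepsilon U$, so Section II-A applies. ∎

**Theorem 4.** Under Assumptions 1–3, 5 and 6,

$$\lim_{\eta\to0}\frac{\mathcal C_\tau(\eta)}{(\eta\sigma^4)^{1/3}}=\begin{cases}\Lambda,&\tau=0,\\ \Lambda^\otimes,&\tau>0.\end{cases}$$

The second value is approached by controllers in which each agent uses only its own state and the time. Moreover,

$$\Lambda\ge\alpha_0|\lambda|^{2/3},\qquad\Lambda^\otimes\ge\alpha_0\sum_{i=1}^N|\lambda_i|^{2/3}, \tag{14}$$

with equality in both if $F(y^*)\ne0$ and exactly one constraint is active at $y^*$.

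*Proof.* Write $\Lambda_\tau$ for the claimed limit, and fix $\alpha\in(0,1)$.

*Lower bound.* Let $\tau>0$, and let $u$ be admissible. Consider a block $[j\tau,(j+1)\tau]$ and condition on $W$ up to time $j\tau$. Within the block, $u_i$ depends only on this fixed past and on the later increments of $W_i$. The same is then true of $x_i$. So the $z_i(t)$ are conditionally independent, and Lemma 3 applies with $T_0=\tau$ and $\Lambda^\otimes$, for almost every past. For $\tau=0$, apply the lemma with $\Lambda$ on blocks of length one.

By (12), $\Gamma\ge\lambda^\top z\ge0$. By (13), $|u|^2\ge(1-\alpha)|v|^2-c$. Taking expectations and summing over blocks gives

$$\mathcal C_\tau(\eta)\ge(1-\alpha)^3\Lambda_\tau\varepsilon-c\eta.$$

Since $\eta=o(\varepsilon)$, the lower bound follows by letting $\eta\to0$ and then $\alpha\to0$.

*Upper bound.* Take a function in the definition of $\Lambda_\tau$ with energy at most $\Lambda_\tau+\alpha$. Let $U$ be the interior of the convex hull of its support, translated by a small vector of $\operatorname{int}\mathcal T$. Then $\bar U\subset\operatorname{int}\mathcal T$ and $\Lambda_U\le\Lambda_\tau+2\alpha$. If $\tau>0$, then $U$ is a product of convex sets $U_i\subset\mathbb R^{m_i}$. The potential $\lambda^\top z$ is a sum over agents, so $\psi_U$ is then a product as well.

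The open sets $\varepsilon^{-1}\operatorname{int}\mathcal Z$ increase to $\operatorname{int}\mathcal T$ as $\varepsilon\downarrow0$. By compactness, $\varepsilon U\subset\mathcal Z$ for small $\varepsilon$. Pick $w_0\in\varepsilon U$. For small $\varepsilon$, also $z(0)-w_0+\varepsilon U\subset\mathcal Z$, because $z(0)$ is an interior point.

Let $\xi(t)$ move linearly from $z(0)-w_0$ to zero during $[0,1]$, and stay at zero afterwards. By convexity, $\xi(t)+\varepsilon U\subset\mathcal Z$ for all $t$. With $\psi$ as in Lemma 4, apply

$$u=\sigma^2\nabla\log\psi(z-\xi)+\dot\xi-r(x).$$

Then $w=z-\xi$ is the process of Lemma 4, so the constraints always hold. In the product case, $u_i$ depends only on $x_i$ and $t$. By (12), (13) and Lemma 4,

$$\mathcal C_\tau(\eta)\le(1+\alpha)(\Lambda_\tau+2\alpha)\varepsilon+c\varepsilon^2+c\eta.$$

This gives the upper bound.

*Proof of (14).* The cone $\mathcal T$ lies in $\{\lambda^\top z\ge0\}$. Applying the half-line eigenvalue along lines parallel to $\lambda$ gives the first inequality.

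For a product with normalized factors, let $\beta_i$ be the minimum of $\lambda_i^\top z_i$ on $\operatorname{supp}\psi_i$. The support is a product set, so $\sum_i\beta_i\ge0$. The energy is a sum over agents, and its $i$th term is at least $\beta_i+\alpha_0|\lambda_i|^{2/3}$. This gives the second inequality.

In the equality case, $\mathcal T$ is the half-space $\{\lambda^\top z\ge0\}$, which contains $\prod_i\{\lambda_i^\top z_i\ge0\}$. Truncated Airy eigenfunctions in the direction $\lambda$, or in each direction $\lambda_i\neq0$, multiplied by widely spread functions of the remaining variables, approach the two bounds. ∎

**Remark 3.** Suppose $F(y^*)\ne0$, so that $\Lambda_\tau>0$. An admissible input with finite average power then has $\langle\Gamma\rangle>0$, so inexactness is unavoidable for every controller. Taking $\varepsilon=3\langle\Gamma\rangle/(2\Lambda_\tau)$ in Theorem 4 gives

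$$\langle\Gamma\rangle^2\langle|u|^2\rangle\ge\big(\tfrac4{27}-o(1)\big)\sigma^4\Lambda_\tau^3\qquad\text{as }\langle\Gamma\rangle\to0.$$

This cost is due to all-time feasibility. For integrators, $u=-\eta^{-1/2}(y-y^*)$ keeps the *mean* action feasible and costs only $O(\eta^{1/2})$.

The controllers in the upper bound use $y^*$ and the agents' states. The barrier feedback uses neither, and it still has the optimal order.

**Theorem 5.** Under Assumptions 1–3, 5 and 6, there is $\rho_1$ such that, for each $\rho\ge\rho_1$ and all $k\ge1$, the feedback (6) is admissible with delay zero and

$$\langle\Gamma\rangle\le\frac{p\rho+\frac12\sigma^2\operatorname{tr}K}{k},\qquad\langle|u|^2\rangle\le ck^2,$$

with $c$ independent of $k$. If $F(y^*)\ne0$, the choice $k=\eta^{-1/3}$ is within a constant factor of $\mathcal C_0(\eta)$ as $\eta\to0$.

*Proof.* Take $\rho_1\ge\sigma^2\bar\kappa/2$, so that Theorem 3 gives feasibility. By (5) and (7),

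$$\mathcal LV^{y^*}\le-k\Gamma+p\rho+\tfrac12\sigma^2\operatorname{tr}K,$$

and (1) gives the first bound.

At a Slater point, (7) gives $\sum_\ell s_\ell^{-1}\le c(1+|b|)$. Hence $\frac12\sigma^2\operatorname{tr}(K^2\nabla^2\phi)\le c_1(1+|b|^2)$, with $c_1$ independent of $k$ and $\rho$. If $\rho\kappa\ge c_1+2$, then

$$\mathcal L\phi\le-\rho\kappa|b|^2+ck|b|+c_1(1+|b|^2)\le-|b|^2+ck^2.$$

Since $\phi$ is bounded below, (1) gives $\langle|b|^2\rangle\le ck^2$ and so the second bound. The last claim follows from Theorem 4. ∎

## VII. Examples

### A. Optical Link

The link in [1] has $N=10$ integrator agents, $\rho=0.1$, and constraints $y_i\ge0$, $\sum_iy_i\le P_0$. Here $\kappa=\bar\kappa=1$. If the capacity $P_0(t)$ is continuous, positive and bounded, then $\operatorname{exc}(\Omega(t),\Omega(T))=\max\{P_0(t)-P_0(T),0\}$. Feasibility is kept if the capacity never falls by more than $0.89\sqrt\theta$ in time $\theta$. With fixed capacity, it is kept a.s. if $\sigma^2\le0.2$.

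Now take any strongly monotone game on this set for which only the capacity constraint is active at $y^*$, with multiplier $\lambda_0>0$. Theorem 4 gives

$$\mathcal C_0(\eta)\sim\alpha_0N^{1/3}(\eta\sigma^4\lambda_0^2)^{1/3},\qquad\mathcal C_\tau(\eta)\sim\alpha_0N(\eta\sigma^4\lambda_0^2)^{1/3}\quad(\tau>0).$$

The ratio is $N^{2/3}$, about $4.6$ for ten channels. The power bound of Remark 3 grows by the factor $N^2$. With delayed messages, the channels can asymptotically do no better than guard fixed private budgets.

### B. Flexible Robots

For the robot model of [1], the action is the velocity of a body of mass $M_i$. The output is linear and $K=\operatorname{diag}(1/M_i)$. The threshold of Theorem 1 is $\sqrt{8\rho/\max_iM_i}$. For $C^2$ springs, the condition of Theorem 3 is $\sigma^2\le2\rho\min_iM_i$. The heaviest robot limits the motion of the constraints and the lightest limits the noise. The springs and appendages affect neither threshold.

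## VIII. Conclusions

We found the sharp limits on constraint motion and actuator noise under which log-barrier feedback keeps passive agents strictly feasible. Both are worst-case limits, and a particular constraint set may tolerate more. For strongly monotone games and agents with linear outputs and bounded internal states, we also found the leading-order cost of almost sure feasibility over all controllers. Any fixed positive delay restricts the underlying variational problem to product laws.

Theorem 4 does not cover nonlinear outputs, unequal noise intensities, or delays that shrink with $\eta$. Theorem 5 matches the optimal order, but we have not shown that it matches the optimal constant.

## Appendix

### A. A Storage Function for the Output

Fix $z\in\mathbb R^m$. The function $\xi\mapsto V^z(x+G\xi)$ is $\kappa$-strongly convex and $\bar\kappa$-smooth, with gradient $y-z$ at zero. Let $\hat x=x+G\hat\xi$ correspond to its minimizer. Then $h(\hat x)=z$ and $|x-\hat x|\le c|y-z|$. By the envelope theorem, $\tilde V(x):=V^z(\hat x)$ is $C^1$ with gradient $\nabla V^z(\hat x)$. Therefore $D_z:=V^z-\tilde V$ satisfies, along (4),

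$$\frac{|y-z|^2}{2\bar\kappa}\le D_z\le\frac{|y-z|^2}{2\kappa},\qquad\dot D_z\le(y-z)^\top u+c|y-z|\,|f(x)|. \tag{15}$$

Under [1, Assumption 5], $\nabla V^z(\hat x)^\top f(\hat x)\le-\alpha_1|\hat x-x^z|^2$ for some $\alpha_1>0$. The function $\tilde V$ is constant along the range of $G$. So along any trajectory in Assumption 3,

$$\tfrac d{dt}\tilde V=\nabla V^z(\hat x)^\top f(x)\le-\alpha_1|\hat x-x^z|^2+c|\hat x-x^z|\,|y-z|.$$

As $\tilde V$ is comparable to $|\hat x-x^z|^2$, this bounds $\hat x$, and hence $x$. Assumption 3 follows.

### B. Proof of Theorem 2

By Theorem 1 the solution is global, and by Assumption 3 the state is bounded independently of $k$. Choose $k_0\ge1$ with $\omega(1/k_0)\le\delta/2$.

Let $J$ be an interval of length at most $1/k$. Take $z$ with slacks at least $\delta$ at one end of $J$. By (7) and (15), $\dot D_z\le ck-\frac12\rho\delta\sum_\ell s_\ell^{-1}$ on $J$. Since $D_z$ is bounded,

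$$\int_J\sum_\ell s_\ell^{-1}\,dt\le c. \tag{16}$$

*Tracking.* Fix $t_1$ and put $z=y^*(t_1)$. For $t\le t_1$, write $\omega$ for $\omega(t_1-t)$. Moving $y(t)$ a fraction $\omega/(\delta+\omega)$ of the way to the point of $\Omega(t_1)$ given by Assumption 4 produces a point of $\Omega(t_1)$. Hence $F(t_1,z)^\top(y(t)-z)\ge-c\omega$. Also $s_\ell(t,z)\ge-\omega$. Strong monotonicity, (7) and (15) now give

$$\dot D_z\le-2\mu\kappa kD_z+c\Big(1+k\omega+\omega\sum_\ell s_\ell^{-1}\Big).$$

Split $[0,t_1]$ into intervals of length at most $1/k$, counted backwards from $t_1$. By (16) and $\omega((j+1)/k)\le(j+1)\omega(1/k)$,

$$D_z(x(t_1))\le ce^{-2\mu\kappa kt_1}+c\sum_{j\ge0}e^{-2\mu\kappa j}\big(1/k+(j+1)\omega(1/k)\big).$$

With (15), this is the tracking bound.

*Bounded input.* Fix $k$, and suppose the smallest slack tends to zero along times $t_j\to\infty$. By (16), there are $t_j'\in[t_j-1/k,t_j]$ at which $\sum_\ell s_\ell^{-1}\le ck$. Shift time by $t_j'$. By the Arzelà–Ascoli theorem, along a subsequence the shifted $g$, $\nabla_yg$ and $F$ converge locally uniformly, and $x(t_j')$ converges to a strictly feasible state.

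The limit data satisfy Assumption 1. The uniform Slater condition gives Hausdorff convergence of the feasible sets at each time, so the bound on $\operatorname{exc}$ persists. By Theorem 1, the limit solution is strictly feasible on $[0,1]$. By continuous dependence, the slacks on $[t_j',t_j'+1]$ are bounded below for large $j$, a contradiction. The input (6) is therefore bounded. ∎

### C. Proof of Lemma 3

We use an entropy-production estimate of the kind introduced by Föllmer [16].

For $0<\delta\le1$, let $\varphi_\delta$ be the centred Gaussian density with variance $\delta$ in each coordinate. Put

$$P_t(w)=\mathbb E\,\varphi_\delta(w-z(t)),\qquad j_t(w)=\mathbb E\big[v(t)\varphi_\delta(w-z(t))\big].$$

Itô's formula gives $\partial_tP=-\operatorname{div}j+\frac12\sigma^2\Delta P$. The Cauchy–Schwarz inequality gives $\int|j|^2/P\le\mathbb E|v|^2$.

Since $z$ is bounded, $P$ and $j$ have Gaussian tails, $|\log P|$ grows at most quadratically, and $|\nabla\log P|$ at most linearly. We may therefore differentiate the entropy $H$ of $P_t$ and integrate by parts. With $I$ the Fisher information of $P_t$, for almost every $t$,

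$$\sigma^2\dot H=\frac{\sigma^4}2I-\sigma^2\int\frac{j^\top\nabla P}P\ge\frac{\sigma^4}4I-\mathbb E|v|^2. \tag{17}$$

By (2), $|H|\le c(1+\sqrt I)$, with $c$ depending only on $m$ and $\mathcal Z$.

Choose a Lipschitz function $\chi:[0,T_0]\to[0,1]$ that vanishes at both ends and has $\int\chi^2\ge(1-\alpha)T_0$. Multiply (17) by $\chi^2$ and integrate by parts in time. Young's inequality gives

$$\mathbb E\int_0^{T_0}|v|^2dt\ge\frac{\sigma^4}4\int\chi^2I\,dt+2\sigma^2\int\chi\dot\chi H\,dt\ge(1-\alpha)\frac{\sigma^4}4\int\chi^2I\,dt-c. \tag{18}$$

Here $c$ depends on neither $\delta$ nor the process.

We claim that, for each $t$,

$$\mathbb E\,\lambda^\top z(t)+\frac{\varepsilon^3}4\liminf_{\delta\to0}I\ge\Lambda\varepsilon. \tag{19}$$

Assume the lower limit is finite, and take a sequence that realizes it. Since $I/4=\int|\nabla\sqrt{P_t}|^2$, the functions $\sqrt{P_t}$ are bounded in $H^1$. Their tails are uniformly small, so a subsequence converges in $L^2$ and weakly in $H^1$ to some $\psi\ge0$.

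Then $\psi^2$ is the density of $z(t)$, and $\psi$ is supported in $\mathcal Z\subset\mathcal T$. By weak lower semicontinuity, the left side of (19) is at least

$$\int\varepsilon^3|\nabla\psi|^2+(\lambda^\top z)\psi^2\,dz=\varepsilon\,\mathcal E\big(\varepsilon^{m/2}\psi(\varepsilon\,\cdot)\big)\ge\Lambda\varepsilon,$$

because $\mathcal T$ is a cone. If the $z_i(t)$ are independent, then $\psi$ is a product, and (19) holds with $\Lambda^\otimes$.

Finally, multiply (18) by $\eta$ and let $\delta\to0$, using Fatou's lemma. Add $\mathbb E\int\lambda^\top z\,dt\ge(1-\alpha)\int\chi^2\,\mathbb E\lambda^\top z\,dt$ and apply (19). This proves the lemma. ∎
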